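# When Models Improve: On the Risk of Iterative MLE in Non-Regular Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a model is repeatedly refitted by maximum likelihood (MLE) to a pool that accumulates its own samples. Known guarantees limit how much is lost: in regular families, the mean squared error grows by a factor of up to $\pi^2/6$. We ask whether the same loop can produce a *gain*, without fresh data, a verifier or a regularizer. It can, already for the location of a truncated Gaussian.

For smooth symmetric densities truncated to a box, in any dimension, we find the limit law of the error uniformly over all generations. Every generation is strictly better than its predecessor, and $\pi^2/6$ is replaced by a universal constant of about $0.85$. For truncation to a general polytope, a synthetic batch of small relative size $\gamma$ lowers the risk by order $\gamma^{3/2}$. Finally, for every set of generations, we construct a fixed family in which exactly those generations are consistent. Retraining can therefore repair an inconsistent MLE, and it can destroy a consistent one in a single step.

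## 1 Introduction

Generative models are increasingly trained on data that earlier models produced. A basic description of this process is *iterative MLE with accumulating data*: fit a model to $n$ real samples, add $n$ samples from the fit to the pool, refit, and repeat.

Theory for this loop has concentrated on the damage it does. In exponential families, the asymptotic error of generation $T$ is $\sum_{t\le T}t^{-2}$ times that of the first generation [Dey and Donoho, 2024]. Barzilai and Shamir [2025] proved non-asymptotic guarantees for general smooth families. They also constructed families in which a consistent MLE collapses quickly. Those constructions use densities that jump at parameter-dependent points, and the authors identify this lack of smoothness as the main cause of collapse.

Such jumps also occur in textbook models, which suggests a question in the other direction. *Once smoothness is dropped, can an exact MLE become more accurate by training on its own samples?* The synthetic samples contain no new information about the truth. However, the MLE of a non-regular family does not use all the information in the real data, and the real data remain in the pool.

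The answer is yes. Take a standard Gaussian conditioned to lie in $[-1,1]$, shifted by an unknown $\theta$. The table gives the large-$n$ mean squared error of generation $T$, relative to the MLE on real data.

| | $T=2$ | $T=3$ | $T=\infty$ | $T=\infty$, small batches |
|---|---|---|---|---|
| Gaussian | $5/4$ | $1.361$ | $\pi^2/6$ | $2$ |
| Truncated Gaussian | $29/32$ | $0.882$ | $\approx0.85$ | $79/96$ |

Theorem 4.1 shows that the second row is universal for smooth symmetric densities truncated to a box. It depends on neither the density nor the dimension. The improvement holds at every value of the parameter, and in each coordinate it holds for the whole distribution of the absolute error.

Two further results show how far the effect extends. Theorem 5.1 shows that a small synthetic batch helps for truncation to any polytope. Theorem 5.2 shows that, in general families, any set of generations can be the set of consistent ones. One special case is an inconsistent MLE all of whose descendants are consistent. Another is a fixed consistent family that collapses at the second generation, which closes the gap between the two negative results of Barzilai and Shamir.

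## 2 Related Work

Model collapse was brought to attention by Shumailov et al. [2024]. For accumulating data, Gerstgrasser et al. [2024] found the factor $\pi^2/6$ in linear regression, and Dey and Donoho [2024] extended it to asymptotically linear estimators in exponential families. Turgeman and Tirer [2026] show that, without fresh data, the error of a Gaussian mean stays between one and two times its initial value. In all these settings retraining increases the error.

The closest work is Barzilai and Shamir [2025], whose algorithm we study. Their Theorem 5.1 gives collapse at generation two with constant probability, using a family that depends on $n$. Their Theorem 5.2 uses a fixed family, but its bound on the collapse time grows with $n$.

Provable gains from synthetic data have relied on an additional ingredient. Yi et al. [2025] use a verifier. Bakshi and Chakraborty [2026] use fresh real data, and show that in their model the gain disappears without it. Self-distillation changes the effective regularization of a penalized estimator [Mobahi et al., 2020], which can lower its risk [Pareek et al., 2024]. We know of no earlier proof that the unmodified likelihood loop lowers the leading-order risk at every parameter value.

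Estimation with parameter-dependent support is classical. The rate $1/n$, the exponential limits, the inefficiency of the MLE and the truncated Gaussian example all belong to this literature [Ibragimov and Has'minskii, 1981; Akahira and Takeuchi, 1995; Hirano and Porter, 2003]. Random linear programs appear as limits in Knight [2001]. We also use the asymptotic independence of sums and extremes [Chow and Teugels, 1978], and include its short proof. We claim no novelty for the first generation.

Lastly, placing narrow spikes on the data to mislead the MLE goes back to Bahadur [1958] and Ferguson [1982], and Barzilai and Shamir use the same device. In Theorem 5.2 we use spikes to make the MLE carry out a prescribed learning rule.

## 3 Setting and Notation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\mathrm{TV}$ for total variation distance. The exponential law of rate $\lambda$ is $\mathrm{Exp}(\lambda)$. Positive constants $c,C$ may depend on the family and may change between lines.

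### 3.2 Iterative Maximum Likelihood Estimation

Fix a family of densities $\{p_\theta\}$, a true parameter $\theta^{(0)}=\theta^\star$, and a batch ratio $\gamma>0$. Batch $0$ consists of $n$ independent samples from $p_{\theta^\star}$. For $T=1,2,\dots$:

1. Let $\theta^{(T)}$ maximize the likelihood of batches $0,\dots,T-1$, with any measurable rule for ties.
2. Draw batch $T$, consisting of $\lceil\gamma n\rceil$ independent samples from $p_{\theta^{(T)}}$.

The algorithm of Barzilai and Shamir is the case $\gamma=1$. The limiting fraction of real data used by generation $T$ is
$$r_T=\frac1{1+(T-1)\gamma}.$$

Except in Theorem 5.2, we consider location families $p_\theta(x)=f(x-\theta)$ with $\theta\in\mathbb R^d$.

**Assumption 1 (Truncation).** The density $f$ equals $e^{-V}$ on a compact convex polytope $K$ with nonempty interior, and vanishes elsewhere. The function $V$ is $C^2$ near $K$.

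**Assumption 2 (Balance).** For $\varepsilon\sim f$, the vector $\nabla V(\varepsilon)$ has mean zero and positive definite covariance $\Sigma$.

The mean is automatically zero when $f$ is symmetric. Both assumptions hold for any nondegenerate centered Gaussian truncated to a polytope with $K=-K$. They also hold for a standard Gaussian truncated to a centered regular simplex.

Let $\nu_1,\dots,\nu_k$ be the inward unit normals of the facets of $K$. Let $\lambda_i>0$ be the integral of $f$ over facet $i$, which for $d=1$ is the value at an endpoint. By the divergence theorem, the mean-zero condition is equivalent to
$$\sum_i\lambda_i\nu_i=0.\tag{1}$$

Proposition A.2 shows that $\theta^{(\infty)}=\lim_T\theta^{(T)}$ exists almost surely for large $n$. It also shows that
$$\rho_T:=\lim_{n\to\infty}\frac{\mathbb E\|\theta^{(T)}-\theta^\star\|^2}{\mathbb E\|\theta^{(1)}-\theta^\star\|^2}\tag{2}$$
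exists, with convergence uniform over $1\le T\le\infty$ and over $\theta^\star$.

## 4 Improvement of Iterative MLE

Our main result concerns Cartesian products of simplices. These include intervals, boxes and simplices of every dimension. For finite $T$, put $a_t=r_t-r_{t+1}$ for $t<T$ and $a_T=r_T$. For $T=\infty$, put $a_t=r_t-r_{t+1}$ for all $t$, and let the sums below run over finite indices.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\gamma>0$.*

1. *If $K$ is a product of simplices, then $1=\rho_1>\rho_2>\rho_3>\cdots>\rho_\infty$.*

2. *Let $K$ be a box, and let $\mu_j$ be the common value of $\lambda_i$ on the two facets perpendicular to axis $j$. Then $n\mu_j(\theta^{(T)}_j-\theta^\star_j)$ converges in law to a variable $Y_T$ whose law depends only on $T$ and $\gamma$. For every $x>0$,*
$$e^{-x}=\mathbb P(|Y_1|>x)>\mathbb P(|Y_2|>x)>\mathbb P(|Y_3|>x)>\cdots.$$

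3. *For a box and $1\le T\le\infty$,*
$$\rho_T=1-\frac1{2\pi}\sum_{1\le s<t\le T}a_sa_t\,(1+2r_s+2r_t-a_s-a_t)\arccos\sqrt{r_t/r_s},\tag{3}$$
$$\kappa_T:=\frac{\mathbb E|Y_T|}{\mathbb E|Y_1|}=1-\frac1\pi\sum_{1\le s<t\le T}a_sa_t\arccos\sqrt{r_t/r_s}.\tag{4}$$
*For $\gamma=1$ we have $\rho_2=29/32$ and $\kappa_2=15/16$. As $\gamma\to0$ we have $\rho_\infty\to79/96$ and $\kappa_\infty\to7/8$.*

Since (2) is uniform, no relation between $n$ and $T$ is needed. For example, take a box and $\gamma=1$. For all large $n$, *every* later generation has at most $0.91$ times the mean squared error of the first, at *every* $\theta^\star$.

In one dimension the gain also holds in total variation. Here $\mathrm{TV}(p_0,p_u)$ is at most $C|u|$, and is asymptotic to $(\mu_1+\frac12\int_K|f'|)\,|u|$ as $u\to0$. By Proposition A.2, the ratio of expected total variation errors therefore tends to $\kappa_T$.

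Balance cannot simply be dropped. If $d=1$ and the endpoint values differ, the derivative of the log-likelihood has a drift of order $n$. For each fixed $T$, with probability tending to one, the estimator then stays at the same endpoint, so that $\theta^{(T)}=\theta^{(1)}$.

### 4.1 Proof Sketch of Theorem 4.1

The full proof is in Appendix B. Consider $d=1$. The parameters with positive likelihood form an interval whose length is of order $1/n$. Given this length, the truth is asymptotically uniform in the interval.

On this scale the log-likelihood is almost linear, and its slope has a random sign. The MLE is therefore an *endpoint* of the interval, which is the worst feasible guess.

Now add a synthetic batch. The current estimate remains feasible, so the interval can shrink only from the opposite end. Meanwhile the slope takes one step of a random walk. When the slope changes sign, the MLE moves to the other end of the shortened interval, which may lie strictly inside the original one.

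Keeping track of these moves gives an exact representation in the limit. Generation $T$ is a weighted average of $T$ correlated copies of the first-generation estimator, with weights independent of the random walk. The loop thus averages estimators, much as bagging does [Breiman, 1996]. Each new generation shifts weight to a copy that is less correlated with the earlier ones. The arccosines in (3) and (4) are the probabilities that two copies choose different endpoints.

## 5 Improvement and Collapse in Other Families

### 5.1 A Small Synthetic Batch Helps on Every Polytope

For a general polytope, the feasible region changes shape as data arrive, and the averaging representation is lost. For a small batch, however, the estimator essentially moves along a single edge, and averaging still takes place on that edge.

**Theorem 5.1.** *Under Assumptions 1 and 2, there are $c,C,\gamma_0>0$, depending only on $f$, such that for all $0<\gamma\le\gamma_0$,*
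$$1-C\gamma^{3/2}\le\rho_2\le1-c\gamma^{3/2}.$$

For an untruncated Gaussian the corresponding ratio is $1+\gamma/(1+\gamma)^2$. The exponent $3/2$ comes from two events. The slope selects a neighboring vertex with probability of order $\sqrt\gamma$, and a synthetic sample cuts the connecting edge with probability of order $\gamma$. The proof is in Appendix C.

### 5.2 Arbitrary Patterns of Collapse and Recovery

The gains so far are constant factors. In general families, the accuracy of one generation does not constrain the consistency of any other. For $\alpha\in[0,1]$, let
$$q_\alpha=\alpha\mathbf 1_{[0,1)}+(1-\alpha)\mathbf 1_{[1,2)}.$$

**Theorem 5.2.** *Let $\gamma=1$ and let $\mathcal G\subseteq\{1,2,\dots\}$ be arbitrary. There is a family of step densities on $\mathbb R$, bounded by $4$, independent of $n$ and containing every $q_\alpha$, with the following properties. All iterates exist almost surely, and as $n\to\infty$:*

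1. *for every true density in the family, $\sup_{T\in\mathcal G}\mathrm{TV}(p_{\theta^\star},p_{\theta^{(T)}})\to0$ in probability;*
2. *for every true density $q_\alpha$, $\inf_{T\ge1,\,T\notin\mathcal G}\mathrm{TV}(q_\alpha,p_{\theta^{(T)}})\to1$ in probability.*

*An assertion over an empty set of generations is vacuous.*

The proof is in Appendix D. The family is arranged so that the MLE memorizes the pool using spikes of negligible mass. The rest of the fitted density can then depend on the pool in a prescribed way. The first model leaves a marker that records $n$, from which each later model recovers its generation number.

### 5.3 Implications and Relation to Earlier Results

With $\mathcal G=\{2,3,\dots\}$, the MLE on real data is asymptotically singular to the truth for every $q_\alpha$. Nevertheless, all later generations are consistent on the entire family.

With $\mathcal G=\{1\}$, the family is TV-consistent in the sense of Barzilai and Shamir [2025], meaning that the MLE on real data exists and is consistent in total variation at every parameter. It collapses at generation two and never recovers. For large $n$ this strengthens both of their negative results: the family is fixed, the collapse time is two, and both the probability and the distance tend to one.

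## 6 Discussion

Retraining on accumulated samples can strictly improve an exact MLE in a standard log-concave model. The discontinuities that permit rapid collapse in some families produce a steady gain in others. No information is created in the process. In one dimension the midrange has limiting relative risk $1/4$, so the loop recovers only part of what the MLE leaves unused.

We have not determined whether full-size batches help for every polytope, or what happens for curved bodies such as the ball. It would also be interesting to know whether a natural family can show an unbounded gain, as the artificial families of Theorem 5.2 do.

## A Preparatory Results

### A.1 Linear Programs

For $b\in\mathbb R^k$, let
$$P(b)=\{u\in\mathbb R^d:\langle\nu_i,u\rangle\le b_i\text{ for all }i\}.$$
Since $K$ is bounded, the normals positively span $\mathbb R^d$. Hence $\|u\|\le C\|b\|_\infty$ on $P(b)$.

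A *wall* is a $(d-1)$-dimensional subspace spanned by some of the normals. For $d=1$ the only wall is $\{0\}$. A *chamber* is a connected component of the complement of the union of the walls.

**Lemma A.1.** *Let $P(b)\ne\emptyset$.*

1. *If $s$ lies on no wall, then $\langle s,\cdot\rangle$ has a unique maximizer $v(b,s)$ on $P(b)$. It depends on $s$ only through its chamber, and it is continuous in $b$ on $\{b:P(b)\ne\emptyset\}$.*
2. *If $s$ lies on exactly one wall $H$, the maximizers form a segment perpendicular to $H$, possibly a single point.*

*Proof.* By linear programming duality, $s=\sum_{i\in I}y_i\nu_i$ with $y_i>0$, where every maximizer satisfies $\langle\nu_i,u\rangle=b_i$ for $i\in I$. Let $L$ be the span of these normals, so that $s\in L$.

If $L$ is a proper subspace, extend a basis of $L$ by further normals to a basis of $\mathbb R^d$. This shows that $L$ is an intersection of walls. Thus $L=\mathbb R^d$ in case 1, and $L\in\{H,\mathbb R^d\}$ in case 2. This proves uniqueness and part 2.

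The set of $s$ for which a given vertex is the unique maximizer is open. By connectedness, $v(b,\cdot)$ is constant on each chamber.

Finally, a feasible point is optimal exactly when $s$ lies in the cone of its active normals. This property passes to limits in $b$, by taking a subsequence with a fixed active set. Local boundedness and uniqueness then give continuity. ∎

### A.2 The Limit Process

Take the following mutually independent variables, for $i\le k$ and $t\ge1$:
$$\xi_{0,i}\sim\mathrm{Exp}(\lambda_i),\quad \xi_{t,i}\sim\mathrm{Exp}(\gamma\lambda_i),\quad Z_0\sim N(0,\Sigma),\quad Z_t\sim N(0,\gamma\Sigma).$$
Put $U_0=0$, and for $T\ge1$ define
$$S_T=\sum_{t<T}Z_t,\qquad b_{T,i}=\min_{0\le t<T}\big(\langle\nu_i,U_t\rangle+\xi_{t,i}\big),\qquad U_T=v(b_T,S_T).\tag{5}$$
The polytopes $P(b_T)$ are nested, and they are nonempty because $U_{T-1}\in P(b_T)$. Each $\sqrt{r_t}\,S_t$ has law $N(0,\Sigma)$. For $s<t$, the cross-covariance of $\sqrt{r_s}\,S_s$ and $\sqrt{r_t}\,S_t$ is $\sqrt{r_t/r_s}\,\Sigma$.

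**Proposition A.2.** *Under Assumptions 1 and 2, all iterates exist. Put $U^n_T=n(\theta^{(T)}-\theta^\star)$. As $T\to\infty$, the sequence $U_T$ converges almost surely, and so does $U^n_T$ when $\gamma n\ge k$. There is a coupling under which*
$$\mathbb E\sup_{1\le T\le\infty}\|U^n_T-U_T\|^2\to0\qquad(n\to\infty).$$
*The true parameter and the rule for ties may depend on $n$.*

*Proof.* Write the samples of batch $t$ as $\theta^{(t)}+\varepsilon_{t,j}$, with all $\varepsilon_{t,j}\sim f$ independent. Let $\delta_i(x)$ be the distance from $x\in K$ to the hyperplane of facet $i$. Set
$$\xi^n_{t,i}=n\min_j\delta_i(\varepsilon_{t,j}),\qquad Z^n_t=n^{-1/2}\sum_j\nabla V(\varepsilon_{t,j}).$$

**Feasibility.** Define $b^n_T$ by (5), using $U^n_t$ and $\xi^n_t$. The likelihood for generation $T$ is positive at $\theta^\star+u/n$ exactly when $u\in P(b^n_T)$. This compact set contains $U^n_{T-1}$, and the likelihood is continuous on it. Hence a maximizer exists.

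Since $U^n_T-U^n_t\in P(\xi^n_t)$ for $T>t$, and likewise in the limit process,
$$\|U^n_T-U^n_t\|\le C\|\xi^n_t\|_\infty,\qquad\|U_T-U_t\|\le C\|\xi_t\|_\infty\qquad(T>t\ge0).\tag{6}$$
Almost surely $\inf_t\|\xi_t\|_\infty=0$. The same holds for $\xi^n_t$ when $\gamma n\ge k$, because a batch then has positive probability of coming within any given distance of every facet. Both sequences are therefore Cauchy, and (6) extends to $T=\infty$.

**Convergence of the inputs.** As $y\downarrow0$,
$$\mathbb P(\delta_i(\varepsilon)\le y)=\lambda_iy+o(y).$$
The probability of being within $y$ of two different facet hyperplanes is $O(y^2)$. Also, $\nabla V(\varepsilon)$ is bounded and centered. So for a batch of size $m$, any $z\in\mathbb R^d$ and any $x_i\ge0$,
$$\mathbb E\Big[e^{\mathrm i\langle z,Z^n_t\rangle}\mathbf 1\{\xi^n_{t,i}>x_i\ \forall i\}\Big]=\Big(1-\frac{\frac12z^\top\Sigma z+\sum_i\lambda_ix_i+o(1)}n\Big)^m.$$
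Thus $(\xi^n_t,Z^n_t)$ converges in law to $(\xi_t,Z_t)$. These pairs are independent over $t$.

By Skorokhod's representation theorem, we may assume that all the pairs converge almost surely. We then generate the $\varepsilon_{t,j}$ from their conditional law given the pairs.

**A fixed generation.** Let $G^n_T$ be $n^{-1/2}$ times the gradient at $\theta^{(T)}$ of $\theta\mapsto-\sum_xV(x-\theta)$, where the sum runs over the pool. The first-order condition for a maximum on a convex set says that $U^n_T$ maximizes $\langle G^n_T,\cdot\rangle$ on $P(b^n_T)$.

Since $\nabla V$ is Lipschitz on $K$, (6) with $t=0$ gives, for fixed $T$ and $\gamma$,
$$\Big\|G^n_T-\sum_{t<T}Z^n_t\Big\|=O\big(n^{-1/2}\|\xi^n_0\|_\infty\big).$$
Hence $G^n_T\to S_T$, which almost surely lies in an open chamber. Therefore $U^n_T=v(b^n_T,S_T)$ for all large $n$. Lemma A.1 and induction on $T$ give $U^n_T\to U_T$ almost surely.

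**All generations.** By (6), for every fixed $t$,
$$\limsup_n\ \sup_{T\le\infty}\|U^n_T-U_T\|\le2C\|\xi_t\|_\infty.$$
Taking the infimum over $t$ shows that the left side is zero.

The supremum is also at most $C(\|\xi^n_0\|_\infty+\|\xi_0\|_\infty)$. Since $\mathbb P(\delta_i(\varepsilon)\le y)\ge\min(1,cy)$, we have $\mathbb P(\xi^n_{0,i}>x)\le e^{-cx}$ for every $n$. Uniform integrability completes the proof. ∎

The point $U_1$ is a vertex of a polytope with $0$ in its interior, so $\mathbb E\|U_1\|^2>0$. This proves (2), with
$$\rho_T=\mathbb E\|U_T\|^2/\mathbb E\|U_1\|^2.$$
Dominated convergence gives $\rho_T\to\rho_\infty$.

In the next two appendices we write
$$W_t=v(b_1,S_t).$$
Given $\xi_0$, each $W_t$ has the same law as $W_1=U_1$.

## B Proof of Theorem 4.1

If $K$ is a product, then the recursion (5), the identity (1) and the squared norm all separate across the factors. Each block of $S_t$ is a nondegenerate Gaussian walk. It therefore suffices to study (5) for one simplex, where $k=d+1$.

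**Lemma B.1 (Averaging).** *Let $D=D_1=\sum_i\lambda_i\xi_{0,i}$. There are independent $\mathrm{Exp}(\gamma)$ variables $\eta_t$, independent of $\xi_0$ and of the walk $S$, with the following property. Put $D_{t+1}=\min(D_t,\eta_t)$. For finite $T$, put $w_t=D_t-D_{t+1}$ for $t<T$ and $w_T=D_T$. Then*
$$U_T=\sum_{t=1}^T\frac{w_t}D\,W_t,\qquad\sum_{t=1}^Tw_t=D.$$

*Proof.* By (1), the coordinates $y_i(u)=\lambda_i\langle\nu_i,u\rangle$ identify $\mathbb R^d$ with $\{y:\sum_iy_i=0\}$. Put $\beta_{t,i}=\lambda_ib_{t,i}$ and $D_t=\sum_i\beta_{t,i}$. In these coordinates, $P(b_t)$ is the simplex with vertices $\beta_t-D_te_j$, for $j\le k$.

All these simplices are positively homothetic. Hence the index $J_t$ of the optimal vertex depends only on $S_t$.

For $i\ne J_t$ we have $y_i(U_t)=\beta_{t,i}$, so the new constraint $i$ in (5) changes nothing. Put $\eta_t=\lambda_{J_t}\xi_{t,J_t}$. The remaining constraint gives
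$$D_{t+1}=\min(D_t,\eta_t),\qquad\beta_{t+1}=\beta_t-(D_t-D_{t+1})e_{J_t}.$$
Given $\xi_0$ and $S$, the $\eta_t$ are independent with law $\mathrm{Exp}(\gamma)$. Finally,
$$y(U_T)=\beta_1-\sum_{t\le T}w_te_{J_t}=\sum_{t\le T}\frac{w_t}D\,(\beta_1-De_{J_t})=\sum_{t\le T}\frac{w_t}D\,y(W_t).\qquad∎$$

### B.1 The Mean Squared Error Decreases

Condition on $\xi_0$. The map $z\mapsto v(b_1,\Sigma^{1/2}z)$ is bounded, is not almost everywhere constant, and is unchanged by positive scaling of $z$. Its Hermite expansion (Mehler's formula) gives, for $s<t$,
$$\mathbb E\big[\|W_s-W_t\|^2\mid\xi_0\big]=\psi\big(\sqrt{r_t/r_s}\big),\qquad\psi(x)=\sum_{l\ge1}c_l(1-x^l),$$
where the $c_l\ge0$ are summable and not all zero. Thus $\psi$ is decreasing on $[0,1]$ and positive on $[0,1)$.

Lemma B.1 and the variance identity for a weighted average give
$$\mathbb E\|U_T\|^2=\mathbb E\|U_1\|^2-\mathbb E\sum_{s<t\le T}\frac{w_sw_t}{D^2}\,\psi\big(\sqrt{r_t/r_s}\big).$$
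Passing from $T$ to $T+1$ moves weight $D_{T+1}$ from index $T$ to index $T+1$. This cannot decrease the contribution of any $s<T$ to the sum. It also adds a term for the pair $(T,T+1)$, which is positive when $\eta_T<D_T$. That event has positive probability, which proves part 1.

### B.2 The Error Decreases Stochastically

For a box, each factor is an interval. By (1), its two endpoints have the same weight $\mu$.

After scaling by $\mu$, the first feasible interval is $[-E,E']$, where $E,E'$ are independent $\mathrm{Exp}(1)$ variables. So $D=E+E'$ has density $xe^{-x}$, and $\Omega=E/D$ is uniform on $[0,1]$ and independent of $D$. Lemma B.1 gives
$$Y_T:=\mu U_T=M_T-D\Omega,\qquad M_T=\sum_{t\le T}w_t\mathbf 1\{S_t>0\},\tag{7}$$
with $\Omega$ independent of $(D,M_T)$. This law depends only on $T$ and $\gamma$, and $|Y_1|\sim\mathrm{Exp}(1)$.

Fix $x>0$, and condition on $D$ and all the $\eta_t$. Averaging over $\Omega$ shows that the probability of $|Y_T|>x$, given also $S$, is $\varphi(2M_T-D)$, where
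$$\varphi(y)=\frac1D\Big[\Big(\frac{D+y}2-x\Big)_++\Big(\frac{D-y}2-x\Big)_+\Big].$$
This function is even and convex.

Put $\sigma_t=\operatorname{sign}S_t$, $A=\sum_{t<T}w_t\sigma_t$ and $\alpha=D_{T+1}/D_T$. Then $2M_T-D=A+D_T\sigma_T$, and convexity gives
$$\varphi(2M_{T+1}-D)\le(1-\alpha)\,\varphi(A+D_T\sigma_T)+\alpha\,\varphi(A+D_T\sigma_{T+1}).\tag{8}$$

We compare the two terms on the right. The function $\chi(y)=\varphi(y+D_T)-\varphi(y-D_T)$ is odd and nondecreasing, and
$$\varphi(A+D_T\sigma_T)-\varphi(A+D_T\sigma_{T+1})=\chi(\sigma_TA)\,\mathbf 1\{\sigma_{T+1}\ne\sigma_T\}.\tag{9}$$
Given $S_T$, the indicator is independent of $A$. Also, given $S_T$, we can write
$$\sigma_TS_t=B_t+(r_T/r_t)|S_T|\qquad(t<T)$$
with $(B_t)$ a centered Gaussian vector. Hence $\sigma_TA\ge\sum_{t<T}w_t\operatorname{sign}B_t$, and the right side has a symmetric law.

It follows that (9) has nonnegative expectation. Together with (8), this gives $\mathbb P(|Y_{T+1}|>x)\le\mathbb P(|Y_T|>x)$.

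For strictness, consider the event
$$\sigma_1=\dots=\sigma_T=1,\qquad\sigma_{T+1}=-1,\qquad D_T>\max(x,\eta_T),$$
which has positive probability. On this event $0<\alpha<1$, and the arguments on the right of (8) are $D$ and $D-2D_T$. The function $\varphi$ has a kink at $D-2x$, strictly between them. So (8) is strict, which proves part 2.

### B.3 The Constants

Averaging (7) over $\Omega$, and using $\mathbb ED=2$ and $\mathbb ED^2=6$, gives
$$\mathbb EY_T^2=2-\mathbb E[M_T(D-M_T)],\qquad\mathbb E|Y_T|=1-\mathbb E\frac{M_T(D-M_T)}D.\tag{10}$$
Moreover,
$$M_T(D-M_T)=\sum_{s<t}w_sw_t\mathbf 1\{\sigma_s\ne\sigma_t\},\qquad\mathbb P(\sigma_s\ne\sigma_t)=\frac1\pi\arccos\sqrt{r_t/r_s}.$$
The second identity is Sheppard's formula for a Gaussian pair. The signs are independent of the weights, so it remains to compute moments of the weights.

Let $\widetilde{\mathbb E}$ denote expectation when $D_1$ has law $\mathrm{Exp}(1)$ instead. For any nonnegative function $F$ of the weights, $\mathbb EF=\widetilde{\mathbb E}[DF]$.

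Under $\widetilde{\mathbb E}$ we have $D_t\sim\mathrm{Exp}(1/r_t)$. By lack of memory, $(D_t-\eta_t)_+$ is independent of $\min(D_t,\eta_t)$. It is zero with probability $r_{t+1}/r_t$, and otherwise has law $\mathrm{Exp}(1/r_t)$. By induction, $w_1,\dots,w_T$ are independent, with
$$\widetilde{\mathbb E}w_t=a_t,\qquad\widetilde{\mathbb E}w_t^2=2r_ta_t.$$
Since $D=\sum_tw_t$ and $\sum_ta_t=1$, for $s<t$ we obtain
$$\mathbb E\frac{w_sw_t}D=a_sa_t,\qquad\mathbb E[w_sw_t]=a_sa_t(1+2r_s+2r_t-a_s-a_t).$$
Substituting in (10) proves (3) and (4) for finite $T$. Letting $T\to\infty$ gives the remaining case.

For $\gamma=1$ and $T=2$ we have $a_1=a_2=1/2$, and the angle is $\pi/4$. This gives $29/32$ and $15/16$.

For $T=\infty$ and $\gamma\to0$, the points $r_t$ partition $(0,1]$ with mesh tending to zero. The sums are Riemann sums of bounded functions that are continuous away from the origin. Substitute $y=xz$, and use $\int_0^1\arccos\sqrt z\,dz=\pi/4$ and $\int_0^1z\arccos\sqrt z\,dz=3\pi/32$. The two sums then converge to
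$$\iint_{0<y<x<1}(1+2x+2y)\arccos\sqrt{y/x}\;dy\,dx=\frac76\cdot\frac\pi4+\frac23\cdot\frac{3\pi}{32}=\frac{17\pi}{48}$$
and
$$\iint_{0<y<x<1}\arccos\sqrt{y/x}\;dy\,dx=\frac\pi8.$$
This gives $79/96$ and $7/8$. ∎

## C Proof of Theorem 5.1

Put $\Delta=\|U_2\|^2-\|W_2\|^2$. Since $W_2$ has the law of $U_1$, it suffices to show that $-\mathbb E\Delta$ is bounded above and below by positive multiples of $\gamma^{3/2}$.

Let $N$ be the number of walls separating $S_1$ from $S_2$. It is independent of $(\xi_0,\xi_1)$.

**No wall.** If $N=0$, then $W_2=W_1\in P(b_2)\subseteq P(b_1)$. Hence $U_2=W_2$ and $\Delta=0$.

**At least two walls.** If $N\ge2$, then $S_1$ is within $\|Z_1\|$ of two different walls. Therefore
$$\mathbb P(N\ge2)\le C\,\mathbb E\|Z_1\|^2=O(\gamma).$$
Let $R=C\|\xi_0\|_\infty$ bound the norm on $P(b_1)$. If every $\xi_{1,i}$ exceeds $2R$, then $P(b_2)=P(b_1)$ and $\Delta=0$. Thus
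$$|\Delta|\le R^2\,\mathbf 1\{\min_i\xi_{1,i}\le2R\},$$
and the right side has expectation $O(\gamma)$. By independence, this case contributes $O(\gamma^2)$.

**Exactly one wall.** Suppose that only $H$ separates $S_1$ from $S_2$, and let $s$ be the point where $[S_1,S_2]$ meets $H$. Then $s$ lies on no other wall. By Lemma A.1, the face $F(b)$ of $P(b)$ maximizing $\langle s,\cdot\rangle$ is a segment perpendicular to $H$.

The point $s$ is in the closure of both chambers, so $v(b,S_1)$ and $v(b,S_2)$ belong to $F(b)$. They are its two ends, because $S_1$ and $S_2$ lie on opposite sides of $H$. In particular, $F(b_1)=[W_1,W_2]$.

Since $W_1\in P(b_2)\subseteq P(b_1)$, we have $F(b_2)=[W_1,W_2]\cap P(b_2)$. Therefore
$$U_2=W_1+\alpha(W_2-W_1),\qquad\alpha=\min\Big(1,\ \min_i\frac{\xi_{1,i}}{\langle\nu_i,W_2-W_1\rangle_+}\Big),$$
where division by zero gives $+\infty$. Given $(\xi_0,S_1,S_2)$, the inner minimum is exponential of rate $\gamma\Lambda$, where (1) gives
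$$\Lambda=\sum_i\lambda_i\langle\nu_i,W_2-W_1\rangle_+=\frac12\sum_i\lambda_i\,|\langle\nu_i,W_2-W_1\rangle|.$$

The pair $(S_1,\sqrt{r_2}\,S_2)$ is exchangeable. Swapping its entries preserves $N$ and $\Lambda$, and interchanges $W_1$ and $W_2$. Consider the identity
$$\Delta=(1-\alpha)\big(\|W_1\|^2-\|W_2\|^2\big)-\alpha(1-\alpha)\|W_2-W_1\|^2.$$
By this symmetry, its first term has expectation zero on $\{N=1\}$. Combining the three cases,
$$-\mathbb E\Delta=\mathbb E\big[\alpha(1-\alpha)\|W_2-W_1\|^2\,\mathbf 1\{N=1\}\big]+O(\gamma^2).\tag{11}$$

**The size of the main term.** The conditional mean of $\alpha(1-\alpha)$ is $\int_0^1x(1-x)\gamma\Lambda e^{-\gamma\Lambda x}dx$. For $\gamma\le1$, it lies between $\gamma\Lambda e^{-\Lambda}/6$ and $\gamma\Lambda/6$.

Split (11) over the finitely many ordered pairs $(Q,Q')$ of chambers separated by exactly one wall. For each pair, $W_1$, $W_2$ and $\Lambda$ are functions of $\xi_0$ that do not depend on $\gamma$ and have all moments.

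For at least one pair, $W_1\ne W_2$ with positive probability, and then $\Lambda>0$. Indeed, $P(b_1)$ has nonempty interior, so $v(b_1,\cdot)$ is not constant, and any two chambers are joined by a chain of such pairs.

It remains to show that, for each pair and all small $\gamma$,
$$c\sqrt\gamma\le\mathbb P(S_1\in Q,\ S_2\in Q')\le C\sqrt\gamma.$$
Let $H$ be the separating wall. The upper bound holds because $S_1$ must be within $\|Z_1\|$ of $H$.

For the lower bound, choose a ball centered on $H$ whose two open halves lie in $Q$ and $Q'$. With probability at least $c\sqrt\gamma$, the point $S_1$ lies in $Q$, in the concentric ball of half the radius, and within $\sqrt\gamma$ of $H$. Independently, with probability at least $c$, the vector $Z_1/\sqrt\gamma$ has norm at most $2$ and normal component greater than $1$ toward $Q'$. For small $\gamma$, these two events imply $S_2\in Q'$.

The main term of (11) is thus of exact order $\gamma^{3/2}$, which proves the theorem. ∎

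## D Proof of Theorem 5.2

**Construction 1.** For integers $\ell,j\ge1$, put
$$\omega_\ell=2^{-\ell-4},\qquad h_\ell=2(1+1/\ell),\qquad B_j=[j+2,j+3).$$
The heights $h_\ell\in(2,4]$ strictly decrease, while $h_\ell^\ell$ strictly increases.

A *cell of level $\ell$* is an interval $[i\omega_\ell,(i+1)\omega_\ell)\subseteq[0,\ell+3)$ with $i$ an integer. A *design of level $\ell$* is a set $z$ of $\ell$ distinct cells of that level. Each level has finitely many designs. For a design $z$ of level $\ell$, define:

- $j(z)$, the least $j$ for which $B_j$ contains a cell of $z$, or $\ell$ if there is none;
- $\alpha(z)$, the fraction of cells lying in $[0,1)$ among the cells of $z$ in $[0,2)$, or $0$ if there are none;
- $g_z=q_{\alpha(z)}$ if $\ell/j(z)\in\mathcal G$, and $g_z=\mathbf 1_{[2,3)}$ otherwise;
- $\bar p_z=(1-\ell^{-1/2})\,g_z+\ell^{-1/2}\,\mathbf 1_{B_{j(z)}}$, which is a density bounded by $1$.

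Choose pairwise disjoint intervals $I_z\subseteq[-1,0)$, one for each design, with $0<|I_z|\le\omega_\ell$. Let $p_z$ equal $h_\ell$ on the cells of $z$, equal $1$ on $I_z$, and equal $c_z\bar p_z$ elsewhere, where $c_z$ is the normalizing constant.

The mass assigned to the cells and to $I_z$ is at most $5\ell\omega_\ell<1$, and it exceeds their mass under $\bar p_z$. Hence
$$0<c_z\le1,\qquad\mathrm{TV}(p_z,\bar p_z)\le5\ell\omega_\ell.\tag{12}$$
The family consists of all the $q_\alpha$ and all the $p_z$.

**Existence.** By induction, the latest model almost surely has positive likelihood on the whole pool. If the pool meets some $I_z$, then $p_z$ is the only member with positive likelihood.

Otherwise, some design, say of level $\ell_0$, covers all $N$ points of the pool and has likelihood $h_{\ell_0}^N$. Every $q_\alpha$ and every design of higher level does worse. Only finitely many candidates remain, so the maximum is attained.

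**True density $p_z$.** With probability tending to one, the real data meet $I_z$. Every iterate then equals $p_z$, which proves part 1 in this case.

**True density $q_\alpha$.** We first study an auxiliary process that starts from the same real data. At generation $T$ its pool has $N=nT$ points. Let $\alpha_T$ be the fraction lying in $[0,1)$ among those in $[0,2)$. The next batch is drawn from
$$\bar p_T=(1-N^{-1/2})\,g_T+N^{-1/2}\,\mathbf 1_{B_n},\qquad g_T=\begin{cases}q_{\alpha_T},&T\in\mathcal G,\\ \mathbf 1_{[2,3)},&T\notin\mathcal G.\end{cases}$$

**Lemma D.1.** *With probability tending to one, the following holds for every $T\ge1$. The auxiliary pool has a unique MLE $p_{z_T}$, where $z_T$ has level $nT$ and $\bar p_{z_T}=\bar p_T$.*

*Proof.* Write $N=nT$ and $L=\lceil N^{1/3}\rceil$. Consider the following conditions.

(a) Batch $1$ meets $B_n$.

(b) For each $T$, no two pool points share a dyadic interval of length $\omega_L$.

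(c) For each $T$, every design of level below $L$ covers fewer than $N/2$ pool points.

Condition (a) fails with probability at most $e^{-\sqrt n}$. Each sample has conditional density at most $1$ given the earlier samples. So, for a given $T$, condition (b) fails with probability at most $N^2\omega_L$.

The cells of a design have total length at most $1/32$. They therefore cover at least $N/2$ points with probability at most $2^N32^{-N/2}\le2^{-N}$. There are at most $((\ell+3)2^{\ell+4})^\ell\le2^{7\ell^2}$ designs of level $\ell$. So, for a given $T$, condition (c) fails with probability at most $N2^{7N^{2/3}-N}$.

The sums of the last two bounds over $N\ge n$ tend to zero. We may therefore assume (a)–(c).

All pool points lie in $[0,n+3)$, and by (b) they occupy distinct cells of level $N$. Let $z_T$ be the set of these cells. Its likelihood is $h_N^N$. Every competitor has strictly smaller likelihood, by the following upper bounds:

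| Competitor | Upper bound on likelihood |
|---|---|
| a density $q_{\alpha'}$ | $1$ |
| a design of level $\ell>N$ | $h_\ell^N$ |
| another design of level $N$ | $h_N^{N-1}$ |
| a design of level $L\le\ell<N$ | $h_\ell^\ell$, by (b) |
| a design of level $\ell<L$ | $4^{N/2}$, by (c) |

Finally, $j(z_1)=n$, because the real data meet no $B_j$. For $T\ge2$, condition (a) gives $j(z_T)=n$. Thus $N/j(z_T)=T$ and $\alpha(z_T)=\alpha_T$, so $\bar p_{z_T}=\bar p_T$. ∎

Couple the actual and auxiliary processes one sample at a time. Use a maximal coupling for as long as their pools agree and the conclusion of Lemma D.1 holds at the current generation. By (12), the probability that one of these couplings fails is at most
$$\sum_{T\ge1}n\cdot5nT\,\omega_{nT}\le\sum_{N\ge n}5N^2\omega_N\to0.$$
So, with probability tending to one,
$$\mathrm{TV}(p_{\theta^{(T)}},\bar p_T)\le5n\omega_n\qquad\text{for every }T\ge1.\tag{13}$$
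For $T\notin\mathcal G$, the density $\bar p_T$ vanishes on $[0,2)$. Hence (13) proves part 2.

For part 1, let $m_T$ be the number of auxiliary pool points in $[0,2)$, so that $m_1=n$. Given the past and $m_{T+1}$, each new point in $[0,2)$ independently lies in $[0,1)$ with probability $\alpha_T$. Thus $(\alpha_T)$ is a martingale with mean $\alpha$. Under the same conditioning, its increment has variance at most
$$\frac{m_{T+1}-m_T}{4m_{T+1}^2}\le\frac14\Big(\frac1{m_T}-\frac1{m_{T+1}}\Big).$$
Summing, and adding $\operatorname{Var}(\alpha_1)\le1/(4n)$, gives $\mathbb E(\alpha_T-\alpha)^2\le1/(2n)$. By Doob's inequality,
$$\mathbb E\sup_T(\alpha_T-\alpha)^2\le2/n.$$
For $T\in\mathcal G$ we have $\mathrm{TV}(q_\alpha,\bar p_T)\le|\alpha_T-\alpha|+n^{-1/2}$. Together with (13), this proves part 1. ∎
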